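# Support Expansion and Generalization Error in Sparse Regression: Conditional Lower Bounds for All Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Somani, Gupta, Jain and Netrapalli bounded the generalization error of orthogonal matching pursuit (OMP) by the minimax rate times a condition number, up to a logarithm. Their matching lower bound applies only to OMP. We ask how far any polynomial-time algorithm can improve this factor.

Fix constants $\kappa\ge64$ and $t\in[2,\infty]$. Consider designs of full column rank whose largest squared column norm is at most $\kappa$ times the smallest Gram eigenvalue, and allow outputs with $t$ times the true sparsity. Assume that, for every odd $K\ge3$, noisy $K$-XOR with $N$ variables and $N^{(K-1)/2}$ equations is hard. We show that the best achievable factor is then $\sqrt\kappa+\kappa/t$, up to a factor $O(\log\kappa)$. The lower bound covers dense outputs, and the upper bound is attained by OMP with a warm start.

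Assuming instead subexponential hardness of learning with errors, we show that no polynomial-time estimator is always within a factor of the minimax rate that is polylogarithmic in the dimension and the condition number.

## 1 Introduction

In sparse linear regression (SLR) we observe $\mathbf A\in\mathbb R^{n\times d}$ and $\mathbf y=\mathbf A\bar{\mathbf x}+\boldsymbol\eta$, where $\bar{\mathbf x}$ is $s^*$-sparse and the noise is Gaussian with variance $\sigma^2$. Exhaustive search over supports has generalization error $O(\sigma^2s^*\log d/n)$ on every design [16]. The known guarantees for efficient algorithms lose a factor that depends on the conditioning of $\mathbf A$.

Building on Zhang [21], Somani, Gupta, Jain and Netrapalli [18] showed that for OMP this factor is the restricted condition number $\widetilde\kappa_{s+s^*}$, up to a logarithm. Their guarantee uses *support expansion*: the output has about $s\approx\widetilde\kappa_{s+s^*}s^*$ nonzero entries. They point out that the computational lower bound of Zhang, Wainwright and Jordan [22] requires $s^*$-sparse outputs, and so says nothing about such algorithms. Their own lower bound allows expansion but concerns OMP alone. It is natural to ask what support expansion can buy for an arbitrary efficient algorithm.

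Other lower bounds address parts of this question (see Table 1).

- Foster, Karloff and Thaler [9] allow a large expansion, but do not relate the error to a condition number.
- The lattice-based bounds of [10] concern sparse outputs, and those of [23] concern coordinate-separable M-estimators.
- Lin, Mirrokni and Woodruff [15] show, under a Small-Set Expansion hypothesis, that nearly matching the best sparse *training* error needs an expansion almost linear in the condition number. This does not limit the generalization error of dense estimators.
- The closest results for dense outputs are those of Buhai, Ding and Tiegel [5] and Kelner, Koehler, Meka and Rohatgi [12]. Assuming that negative-spike sparse PCA is hard, they show that roughly $(s^*)^2$ samples are needed on certain ill-conditioned Gaussian designs of unknown covariance.

In this work we determine the trade-off between conditioning, support expansion and error on designs of full column rank, up to a logarithm of the condition number. Let $\kappa$ be a constant bound on the condition number of [18], taken at level $d$. Let the output have at most $ts^*$ nonzero entries, for a constant $t$ or for $t=\infty$. Under the noisy XOR assumption, every polynomial-time algorithm has worst-case error at least

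$$c\left(\sqrt{\frac{\kappa}{\log\kappa}}+\frac{\kappa}{t\log 2t}\right)\frac{\sigma^2s^*\log d}{n}$$

(Theorem 4.4). For $t\ge2$, warm-started OMP attains this bound without the two logarithms in the denominators (Theorem 3.1). Thus, on these designs, the linear factor of [18] can be lowered to its square root and essentially no further. Expansion helps until $t\approx\sqrt\kappa$, and larger supports gain at most a logarithmic factor.

Our second lower bound (Theorem 4.5) assumes subexponential hardness of learning with errors (LWE). It gives square designs of polynomial condition number on which no efficient estimator beats ordinary least squares by more than a constant factor, although the minimax error tends to zero. To our knowledge, these are the first lower bounds for SLR with unrestricted outputs under either assumption.

Both reductions start from a pseudorandom sign vector that differs in few coordinates from a vector in a known low-dimensional subspace. A good SLR algorithm would denoise such a vector, which is impossible for truly random signs. Approximating parity by a low-degree polynomial to prove hardness of learning is an idea used by Daniely [6]. The same approximation underlies the non-rigidity theorem of Alman and Williams [3], and Tiegel [20] uses a related polynomial lifting for lattice problems. The sharp exponent $1/2$ needs an approximation whose errors are both rare and small, which we obtain from the Hamming code.

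**Notation:** Matrices and vectors are bold, and $\mathbf A_j$ is the $j$-th column of $\mathbf A$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants. Distances are Euclidean.

## 2 Preliminaries and Setting

Throughout, $d\ge2$ and

$$\mathbf y=\mathbf A\bar{\mathbf x}+\boldsymbol\eta,\qquad \|\bar{\mathbf x}\|_0\le s^*,\qquad \boldsymbol\eta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n).$$

As in [18], the *generalization error* of $\hat{\mathbf x}$ is $\frac1n\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2^2$.

**Definition 2.1 (Condition number).** Let $\rho_s^-$ and $\rho_s^+$ be the minimum and maximum of $\|\mathbf A\mathbf x\|_2^2$ over $s$-sparse unit vectors. Put $\widetilde\kappa_s=\rho_1^+/\rho_s^-$ and

$$\widetilde\kappa=\widetilde\kappa_d=\frac{\max_j\|\mathbf A_j\|_2^2}{\lambda_{\min}(\mathbf A^T\mathbf A)}.$$

Since $\widetilde\kappa_s\le\widetilde\kappa$, a bound on $\widetilde\kappa$ gives restricted strong convexity (RSC) at every level.

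An estimator receives $(\mathbf A,\mathbf y,s^*,\sigma)$ and may be randomized. Real inputs are read to polynomially many bits. Our reductions use only arithmetic, square roots and Gaussian sampling, and we suppress their exponentially small rounding errors.

**Definition 2.2 (Rate).** Fix $\kappa\ge1$ and $t\in[1,\infty]$. An estimator has *rate $r$ for $(\kappa,t)$* if, on every instance with $\widetilde\kappa\le\kappa$, with probability at least $2/3$ its output satisfies

$$\|\hat{\mathbf x}\|_0\le ts^*\qquad\text{and}\qquad \frac1n\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2^2\le r\,\frac{\sigma^2s^*\log d}{n}.\tag{2.1}$$

We say that a randomized algorithm *distinguishes* two distributions indexed by $N$ if its acceptance probabilities differ by at least $1/2$ for all large $N$.

A $K$-XOR instance consists of $M$ independent uniform $K$-tuples of distinct indices in $[N]$, each with a label in $\{\pm1\}$. In the *null* distribution the labels are independent and uniform. In the *planted* distribution, $\mathbf w\in\{\pm1\}^N$ is uniform, and each label is the product of $\mathbf w$ over its tuple, flipped independently with probability $\nu$.

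**Assumption 2.3 (Noisy XOR).** For every fixed odd $K\ge3$ and $\nu\in(0,1/2)$, no polynomial-time algorithm distinguishes the planted and null distributions with $M=N^{(K-1)/2}$.

Assumptions of this kind go back to Feige [8] and Alekhnovich [1]. Known polynomial-time algorithms need about $N^{K/2}$ equations [2], a factor $\sqrt N$ more than we use. At our density, sum-of-squares refutations need degree $N^{\Omega(1/K)}$ [13].

For LWE [17], let $p$ be the least prime with $p\ge N^2$, and let $\mathbf w\in\mathbb Z_p^N$ be uniform. A planted sample is $(\mathbf a,\langle\mathbf a,\mathbf w\rangle+\zeta)\in\mathbb Z_p^N\times\mathbb Z_p$. Here $\mathbf a$ is uniform and $\zeta$ is an $\mathcal N(0,N^2)$ variable rounded to the nearest integer. A null sample is uniform.

**Assumption 2.4 (Subexponential LWE).** For some constant $\beta\in(0,1/2)$, no algorithm with access to independent samples distinguishes the two cases in time $2^{N^{1/2+\beta}}$.

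**Table 1:** Lower bounds on generalization error. Factors are relative to $\sigma^2s^*\log d/n$, and constants are omitted.

| Work | Algorithms covered | Assumption | Lower bound |
|---|---|---|---|
| Somani et al. [18] | OMP | none | factor $\widetilde\kappa_{s+s^*}$ |
| Zhang et al. [22] | polynomial time, $t=1$ | $\mathbf{NP}\not\subset\mathbf{P/poly}$ | factor $(s^*)^{-\delta}/$(restricted eigenvalue) |
| [5, 12] | polynomial time, any output | negative-spike sparse PCA | about $(s^*)^2$ samples |
| Theorem 4.4 | polynomial time, fixed $t\in[1,\infty]$ | noisy XOR | factor $\sqrt{\kappa/\log\kappa}+\kappa/(t\log2t)$, for fixed $\kappa$ |
| Theorem 4.5 | polynomial time, any output | subexponential LWE | factor $e^{(\log d)^\beta}/\log d$, with $\rho_d^+/\rho_d^-\le d^4$ |

## 3 Upper bound for warm-started OMP

We first give the upper bound against which our lower bound is measured. It combines thresholded least squares with the standard convergence argument for greedy algorithms [4].

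**Algorithm 1** (Warm-started OMP with output size $s$)

1. Compute $\widetilde{\mathbf x}=(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf y$. Let $S_0$ index its $s^*$ largest entries in absolute value.
2. Given $S_k$, let $\mathbf x_k$ be the least squares fit on $S_k$, and put $\mathbf r_k=\mathbf y-\mathbf A\mathbf x_k$.
3. If $|S_k|=s$, return $\mathbf x_k$. Otherwise form $S_{k+1}$ by adding an index $j\notin S_k$ that maximizes $|\mathbf A_j^T\mathbf r_k|$, and go to step 2.

**Theorem 3.1 (Generalization error with a warm start).** *Let $\mathbf A$ have full column rank, let $2s^*\le s\le d$, and let $\delta\in(0,1/2)$. With probability at least $1-2\delta$, the output of Algorithm 1 satisfies*

$$\frac1n\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2^2\le C\left(s+\frac{\widetilde\kappa\,(s^*)^2}{s}\right)\frac{\sigma^2\log(d/\delta)}{n}.$$

*Consequently, for all $\kappa\ge1$ and $t\in[2,\infty]$, some polynomial-time estimator has rate $C'(\sqrt\kappa+\kappa/t)$ for $(\kappa,t)$, where $C'$ is universal.*

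**Remark 1:** This is consistent with Theorem 4.3 of [18], which concerns OMP started from the empty set. The warm start leaves only small coefficients to be found, and their total $\ell_1$ norm controls the remaining steps. See Appendix B for the proof.

## 4 Lower bounds for polynomial-time algorithms

The construction rests on the following approximation of parity. Proofs for this section are in Appendix C.

**Lemma 4.1.** *Let $q=2^h\ge4$ and $K=q-1$. Write $\chi(\mathbf z)=\prod_uz_u$ for $\mathbf z\in\{\pm1\}^K$. There is an explicit homogeneous multilinear polynomial $F$ of degree $(K-1)/2$ such that $F=\chi$ on a fraction $1-1/q$ of the cube, and $F=-K\chi$ on the rest.*

The degree is just below $K/2$, so the number of monomials stays below the number of equations at which XOR becomes easy. The errors have frequency $1/q$ and size $q$. Up to logarithms, these will give an error factor $q$ at condition number $q^2$.

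Fix a power of two $q\ge8$ and a rational $\alpha>0$. Take a $K$-XOR instance with $K=q-1$, $\nu=1/q$ and $M=N^{(K-1)/2}$. Let $(j(i,u))_{u\in[K]}$ be its $i$-th tuple and $b_i^0$ its $i$-th label. We build a design in three steps.

*The subspace.* Draw independent uniform signs $\varepsilon_{i,u}$ and put $b_i=b_i^0\prod_u\varepsilon_{i,u}$. For $T\subset[N]$ of size $(K-1)/2$, let $\Phi_{i,T}$ be the coefficient of $\prod_{j\in T}X_j$ in the polynomial $F\big((\varepsilon_{i,u}X_{j(i,u)})_u\big)$. Let $V\subset\mathbb R^M$ be the column span of $\boldsymbol\Phi$, and let $\mathbf Q$ be the orthogonal projection onto $V^\perp$.

*The dictionary.* Put $m=\lceil\log M/\log q\rceil$. Split $[M]$ into $\lceil M/(qm)\rceil$ blocks of size at most $qm$. Let $\mathcal D$ consist of all nonzero integer vectors that are supported in one block and have at most $m$ nonzero entries, each of absolute value at most $q$.

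*The design.* Put $R=M^3$ and $\tau=\lfloor\sqrt{\log M}\rfloor$. The design has $d=R|\mathcal D|$ columns, indexed by $(\mathbf v,l)\in\mathcal D\times[R]$. Define

$$\mathbf A=\begin{bmatrix}\mathbf B\\ \tau\mathbf I_d\end{bmatrix},\qquad \mathbf B_{(\mathbf v,l)}=\alpha\mathbf Q\mathbf v,\qquad s^*=\left\lfloor\frac{5M}{qm}\right\rfloor.\tag{4.1}$$

One dictionary element accounts for up to $m$ errors of $F$, which yields the factor $\log d$ in the lower bound. The identity block bounds the condition number. The $R$ copies ensure that the responses in this block reveal almost nothing.

**Lemma 4.2.** *For large $N$, the construction takes polynomial time and has the following properties.*

1. *$\dim V\le M/6$ and $M^3\le d\le M^8$. Moreover,*
$$s^*\log d\le\frac{40M\log q}{q},\qquad \widetilde\kappa\le1+\frac{2\alpha^2q^2}{\log q}.$$
2. *In the null case, $\mathbf b$ is uniform and independent of $(V,\mathbf A)$.*
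3. *In the planted case, with probability $1-o(1)$ there is a set $\mathcal D_0\subset\mathcal D$ with $|\mathcal D_0|\le s^*$ and $\mathbf Q\mathbf b=\sum_{\mathbf v\in\mathcal D_0}\mathbf Q\mathbf v$.*

### 4.1 Bounded condition number

**Proposition 4.3.** *Let $q$ and $\alpha$ be as above, and let $\kappa\ge1+2\alpha^2q^2/\log q$. Suppose that either*

$$\text{(a) }\ \alpha\le\frac1{20},\qquad\text{or}\qquad\text{(b) }\ t\le\frac{q}{8000\log q}.$$

*Under Assumption 2.3, every polynomial-time estimator with rate $r$ for $(\kappa,t)$ has*

$$r>\frac{\alpha^2q}{640\log q}.$$

*This remains true if (2.1) is required only with probability $3/5$, and only on the designs (4.1) with $\sigma=1$ and $N$ large.*

Optimizing the two cases gives our main result.

**Theorem 4.4 (Generalization error versus support expansion).** *Suppose Assumption 2.3 holds. Fix $\kappa\ge64$ and $t\in[1,\infty]$. Every polynomial-time estimator with rate $r$ for $(\kappa,t)$ satisfies*

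$$r\ge c\left(\sqrt{\frac{\kappa}{\log\kappa}}+\frac{\kappa}{t\log2t}\right).\tag{4.2}$$

*Here $c$ is universal, and the second term is zero when $t=\infty$.*

**Remark 2:** For $t\ge2$, Theorems 3.1 and 4.4 differ by a factor $O(\log\kappa)$. For dense outputs they differ by $O(\sqrt{\log\kappa})$. The constant $c$ does not depend on the exponent of the running time.

**Remark 3:** The hard designs satisfy RSC at every level, so (4.2) also applies to the larger class of designs considered in [18]. That class contains rank-deficient matrices, to which Theorem 3.1 does not apply. For that class we do not close the gap between $\sqrt\kappa$ and $\kappa$.

**Remark 4:** Theorem 4.4 concerns guarantees in terms of $\widetilde\kappa$ alone. Its designs have unbounded $\rho_s^+/\rho_s^-$, and the logarithm of this ratio also enters Theorem 3.3 of [18]. Theorem 4.5 shows that, under Assumption 2.4, no fixed power of such logarithms can replace the condition number.

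*Proof Sketch of Proposition 4.3.* We give the estimator $\alpha\mathbf Q\mathbf b$ plus noise in the first block, and pure noise in the second. In the planted case this input is statistically close to a valid SLR instance, whose signal uses one random copy of each element of $\mathcal D_0$. A good estimator therefore approximates $\mathbf Q\mathbf b$.

In the null case $\mathbf b$ is uniform. Under (a), the noisy observation carries too little information to approximate $\mathbf Q\mathbf b$. Under (b), with high probability no combination of $ts^*$ columns approximates it. Comparing the output with $\mathbf Q\mathbf b$ thus distinguishes the two cases. ∎

The bound carries over to the Gaussian ensemble, even when the covariance is known.

**Corollary 4.4.1 (Gaussian ensemble).** *Suppose Assumption 2.3 holds. Fix $\kappa\ge64$, $t\in[1,\infty]$, and an efficiently computable sample size $n=n(d)$ with $32d\le n\le d^{O(1)}$. Let the rows of the design be independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors. Suppose that a polynomial-time estimator, which is also given $\boldsymbol\Sigma$, satisfies (2.1) with probability at least $2/3$ whenever $\max_i\Sigma_{ii}\le1$ and $\lambda_{\min}(\boldsymbol\Sigma)\ge1/\kappa$. Then (4.2) holds with $c/16$ in place of $c$.*

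### 4.2 Polynomial condition number

**Theorem 4.5 (Lower bound from LWE).** *Suppose Assumption 2.4 holds with exponent $\beta$. Consider the instances with*

$$n=d,\qquad \rho_d^+/\rho_d^-\le d^4,\qquad s^*=\left\lceil d\,e^{-(\log d)^\beta}\right\rceil.$$

*No polynomial-time estimator, whatever the sparsity of its output, has generalization error at most $10^{-4}\sigma^2$ with probability at least $2/3$ on all such instances with $d$ large.*

On these instances ordinary least squares has expected error $\sigma^2$, while exhaustive search has error $O(\sigma^2e^{-(\log d)^\beta}\log d)$. In particular, under Assumption 2.4, no polynomial-time estimator has error

$$O\!\left(\frac{\sigma^2s^*}{n}\,\log^{C}\frac{d\rho_d^+}{\rho_d^-}\right)$$

on all designs of full column rank, for any constant $C$. The gap here is smaller than those in [5, 12], but it rests on a standard cryptographic assumption.

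## 5 Conclusion

On designs of full column rank with fixed $\widetilde\kappa\le\kappa$, a warm start improves the error factor of OMP to $\sqrt\kappa$, using a support of size $O(\sqrt\kappa s^*)$. Under the noisy XOR assumption, this error is optimal among polynomial-time algorithms up to logarithms of $\kappa$. So is the whole trade-off for smaller supports of size at least $2s^*$. Under subexponential LWE, even dense estimators must lose more than a polylogarithmic factor on polynomially conditioned designs.

## References

[1] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[2] S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

[3] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[4] A. Barron, A. Cohen, W. Dahmen, and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 36(1), 2008.

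[5] R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

[6] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[7] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[8] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[9] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.

[10] A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.

[11] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

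[13] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[14] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5), 2000.

[15] H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[16] G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57(10), 2011.

[17] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[18] R. Somani, C. Gupta, P. Jain, and P. Netrapalli. Support recovery for orthogonal matching pursuit: Upper and lower bounds. *NeurIPS*, 2018.

[19] M. Talagrand. A new look at independence. *Ann. Probab.*, 24(1), 1996.

[20] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

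[21] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57(9), 2011.

[22] Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[23] Y. Zhang, M. Wainwright, and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 11(1), 2017.

## A Properties of random signs and Gaussians

In this appendix $M$ exceeds a universal constant and $\mathbf b$ is uniform on $\{\pm1\}^M$.

**Lemma A.1.** *For every affine subspace $U\subset\mathbb R^M$ of dimension at most $M/2$,*

$$P\{\operatorname{dist}(\mathbf b,U)\le\sqrt M/4\}\le e^{-M/100}.$$

*Proof.* The function $f=\operatorname{dist}(\cdot,U)$ is convex and 1-Lipschitz. If $\mu$ is a median of $f(\mathbf b)$, Talagrand's inequality [19] gives $P\{|f-\mu|\ge x\}\le4e^{-x^2/16}$. Integrating, $\mathbb E(f-\mu)^2\le64$.

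Write $f(\mathbf b)=\|\boldsymbol\Pi(\mathbf b-\mathbf u)\|_2$, where $\mathbf u\in U$ and $\boldsymbol\Pi$ is an orthogonal projection of rank at least $M/2$. Then $\mathbb Ef^2\ge\operatorname{tr}\boldsymbol\Pi\ge M/2$. Hence $\mu\ge\sqrt{M/2}-8\ge0.7\sqrt M$. The probability in the lemma is therefore at most $4e^{-0.45^2M/16}\le e^{-M/100}$. ∎

**Lemma A.2.** *Let $V$ be a fixed subspace of dimension at most $M/2$, and let $\mathbf Q$ project onto $V^\perp$. Let $0<\alpha\le1/20$, and let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_M)$ be independent of $\mathbf b$. For any randomized function $\mathbf u$ of $\alpha\mathbf Q\mathbf b+\mathbf g$,*

$$P\{\operatorname{dist}(\mathbf b,\mathbf u+V)\le\sqrt M/4\}\le e^{-M/300}.$$

*Proof.* Let $P_0$ be the joint law when the observation is $\mathbf g$ alone. Under $P_0$, $\mathbf u$ is independent of $\mathbf b$, so the event has probability at most $e^{-M/100}$ by Lemma A.1. The likelihood ratio satisfies

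$$\mathbb E_0(dP/dP_0)^2=\mathbb E\,e^{\alpha^2\|\mathbf Q\mathbf b\|_2^2}\le e^{M/400}.$$

By Cauchy–Schwarz, the probability under $P$ is at most $e^{M/800-M/200}\le e^{-M/300}$. ∎

The next lemma is the classical second moment calculation for sparse mixtures [11].

**Lemma A.3.** *Fix $k$ disjoint groups of $R$ coordinates in $[d]$. Choose one coordinate from each group, independently and uniformly, and let $\mathbf x$ be the indicator of the chosen set. If $\mathbf g'$ is an independent standard Gaussian vector, the total variation distance between the laws of $\tau\mathbf x+\mathbf g'$ and $\mathbf g'$ is at most $\big(\exp(ke^{\tau^2}/R)-1\big)^{1/2}$.*

*Proof.* Let $L$ be the likelihood ratio and $\mathbf x'$ an independent copy of $\mathbf x$. Under the standard Gaussian law,

$$\mathbb EL^2=\mathbb E\,e^{\tau^2\langle\mathbf x,\mathbf x'\rangle}=\left(1+\frac{e^{\tau^2}-1}{R}\right)^k\le\exp(ke^{\tau^2}/R).$$

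The distance is at most $\mathbb E|L-1|\le(\mathbb EL^2-1)^{1/2}$. ∎

## B Proofs of results in Section 3

*Proof of Theorem 3.1.* Each coordinate of $\widetilde{\mathbf x}-\bar{\mathbf x}$ is a centered Gaussian with variance at most $\sigma^2/\rho_d^-$. So with probability at least $1-\delta$,

$$\|\widetilde{\mathbf x}-\bar{\mathbf x}\|_\infty\le\omega:=\sigma\sqrt{2\log(2d/\delta)/\rho_d^-}.$$

If $i\in\operatorname{supp}(\bar{\mathbf x})\setminus S_0$, then $S_0$ contains some $i'\notin\operatorname{supp}(\bar{\mathbf x})$. It follows that $|\bar x_i|\le|\widetilde x_{i'}|+\omega\le2\omega$. Thus

$$\sum_{i\notin S_0}|\bar x_i|\le L:=2s^*\omega.$$

Put $E_k=\|\mathbf r_k\|_2^2-\|\boldsymbol\eta\|_2^2$ and $\mu_k=\|\mathbf A^T\mathbf r_k\|_\infty$. The residual $\mathbf r_k$ is orthogonal to the columns in $S_k\supseteq S_0$, so

$$\|\mathbf r_k\|_2^2=\langle\mathbf r_k,\mathbf A\bar{\mathbf x}\rangle+\langle\mathbf r_k,\boldsymbol\eta\rangle\le L\mu_k+\tfrac12\|\mathbf r_k\|_2^2+\tfrac12\|\boldsymbol\eta\|_2^2.$$

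Hence $E_k\le2L\mu_k$. Optimizing only the newly added coordinate shows that $E_{k+1}\le E_k-\mu_k^2/\rho_1^+$. Whenever $E_{k+1}>0$, these two inequalities give

$$\frac1{E_{k+1}}\ge\frac1{E_k}+\frac1{4\rho_1^+L^2}.$$

The sequence $E_k$ is nonincreasing. After $\ell=s-s^*\ge s/2$ steps we therefore have

$$E_\ell\le\frac{4\rho_1^+L^2}{\ell}\le\frac{64\,\widetilde\kappa\,\sigma^2(s^*)^2\log(2d/\delta)}{s}.\tag{B.1}$$

Let $W$ be the largest norm of the projection of $\boldsymbol\eta$ onto the span of $u=\min\{s+s^*,d\}$ columns. We use the tail bound $P\{\chi_u^2\ge2u+3x\}\le e^{-x}$ from [14]. A union bound over at most $d^u$ sets gives $W^2\le C\sigma^2s\log(d/\delta)$ with probability at least $1-\delta$.

Write $G=\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2$. Then

$$G^2=E_\ell+2\langle\boldsymbol\eta,\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\rangle\le E_\ell+2GW.$$

So $G^2\le2E_\ell+4W^2$, and (B.1) proves the first claim.

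For the second claim, take $\delta=1/6$ and $s=\lfloor\min\{t,2\sqrt\kappa\}s^*\rfloor$. If $s>d$, return $\widetilde{\mathbf x}$ instead. By Markov's inequality, its error is at most $3\sigma^2d/n\le3\sigma^2s/n$ with probability at least $2/3$. ∎

## C Proofs of results in Section 4

### C.1 The construction

*Proof of Lemma 4.1.* Index the $K$ coordinates by the nonzero vectors $u\in\mathbb F_2^h$, and define

$$F(\mathbf z)=-\sum_{a\in\mathbb F_2^h\setminus\{0\}}\ \ \prod_{u\ne0:\ \langle a,u\rangle=0}z_u.$$

Each monomial has degree $q/2-1=(K-1)/2$.

Let $H(\mathbf z)=\sum_{u:z_u=-1}u\in\mathbb F_2^h$ be the Hamming syndrome of $\mathbf z$. The product of $z_u$ over the $u$ with $\langle a,u\rangle=1$ is $(-1)^{\langle a,H(\mathbf z)\rangle}$. So the monomial indexed by $a$ equals $\chi(\mathbf z)(-1)^{\langle a,H(\mathbf z)\rangle}$. Summing over $a\ne0$ gives

$$F(\mathbf z)=\chi(\mathbf z)\big(1-q\,\mathbf 1\{H(\mathbf z)=0\}\big).$$

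The map $H$ is a surjective group homomorphism, so it vanishes on a fraction $1/q$ of the cube. ∎

*Proof of Lemma 4.2.* (1) Since $K\ge7$, we have $\dim V\le\binom N{(K-1)/2}\le M/3!$.

A block has at most $(eq)^m$ subsets of size at most $m$. Each subset supports at most $(2q)^m$ elements of $\mathcal D$. Since $2e\le q$ and $q^m\le qM$,

$$|\mathcal D|\le Mq^{3m}\le q^3M^4\le M^5.$$

Hence $M^3\le d\le M^8$, and the construction takes polynomial time. It also follows that

$$s^*\log d\le\frac{5M}{qm}\cdot8\log M\le\frac{40M\log q}{q}.$$

Finally, $\rho_d^-\ge\tau^2$ and $\rho_1^+\le\tau^2+\alpha^2q^2m$. As $m/\tau^2\to1/\log q$, the bound on $\widetilde\kappa$ holds for large $N$.

(2) The pair $(V,\mathbf A)$ depends only on the tuples and the signs $\varepsilon_{i,u}$. Given these, the null labels are uniform, and so is $\mathbf b$.

(3) Condition on $\mathbf w$ and on the tuples. The vectors $\mathbf z_i=(\varepsilon_{i,u}w_{j(i,u)})_u$ are independent and uniform. We have $b_i=\chi(\mathbf z_i)$ unless label $i$ was flipped. Also

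$$F(\mathbf z_i)=\sum_T\Phi_{i,T}\prod_{j\in T}w_j,$$

so the vector $(F(\mathbf z_i))_i$ lies in $V$. Put $e_i=b_i-F(\mathbf z_i)$. Then $\mathbf Q\mathbf b=\mathbf Q\mathbf e$.

By Lemma 4.1, the $e_i$ are independent integers with $|e_i|\le q$ and $P\{e_i\ne0\}\le1/q+\nu=2/q$. With probability $1-o(1)$ we therefore have $\|\mathbf e\|_0\le3M/q$.

On this event, split the nonzero entries of $\mathbf e$ within each block into as few groups of size at most $m$ as possible. This writes $\mathbf e$ as a sum of elements of $\mathcal D$ with disjoint supports. Their number is at most

$$\left\lceil\frac M{qm}\right\rceil+\frac{3M}{qm}\le s^*.\qquad∎$$

### C.2 Proof of Theorem 4.4

*Proof of Proposition 4.3.* Suppose that $r\le\alpha^2q/(640\log q)$. Given an XOR instance, build (4.1) and draw independent standard Gaussian vectors $\mathbf g\in\mathbb R^M$ and $\mathbf g'\in\mathbb R^d$. Run the estimator, within its time bound, with $\sigma=1$ and

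$$\mathbf y=(\alpha\mathbf Q\mathbf b+\mathbf g,\ \mathbf g').\tag{C.1}$$

Accept if it returns a vector $\hat{\mathbf x}$ with

$$\|\hat{\mathbf x}\|_0\le ts^*\qquad\text{and}\qquad\|\mathbf B\hat{\mathbf x}-\alpha\mathbf Q\mathbf b\|_2\le\alpha\sqrt M/4.\tag{C.2}$$

This test takes polynomial time.

*Planted case.* Condition on the instance and the signs, and assume the event in Lemma 4.2(3). For each $\mathbf v\in\mathcal D_0$, choose one of its $R$ copies independently and uniformly. Let $\bar{\mathbf x}$ be the indicator of the chosen columns. For every such choice, $\|\bar{\mathbf x}\|_0\le s^*$ and $\mathbf B\bar{\mathbf x}=\alpha\mathbf Q\mathbf b$. Hence

$$\mathbf y'=(\alpha\mathbf Q\mathbf b+\mathbf g,\ \tau\bar{\mathbf x}+\mathbf g')$$

is a valid SLR response on a design with $\widetilde\kappa\le\kappa$. On input $\mathbf y'$, with probability at least $3/5$, the output is $ts^*$-sparse and

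$$\|\mathbf B\hat{\mathbf x}-\alpha\mathbf Q\mathbf b\|_2^2\le\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2^2\le rs^*\log d\le\frac{\alpha^2M}{16}.$$

The test (C.2) does not involve $\bar{\mathbf x}$, so we may average over its choice. Since $|\mathcal D_0|e^{\tau^2}/R\le1/M$, Lemma A.3 shows that the laws of $\mathbf y'$ and $\mathbf y$ are $o(1)$ apart in total variation. The test therefore accepts with probability at least $3/5-o(1)$.

*Null case.* Condition on $(V,\mathbf A)$, so that $\mathbf b$ is uniform. Put $\mathbf u=\sum_{(\mathbf v,l)}\hat x_{(\mathbf v,l)}\mathbf v$. The second condition in (C.2) says exactly that $\operatorname{dist}(\mathbf b,\mathbf u+V)\le\sqrt M/4$.

Under (a), Lemma A.2 bounds the probability of this event by $e^{-M/300}$.

Under (b), let $s=\lfloor ts^*\rfloor$. Lemma 4.2 gives $s\log d\le M/200$. Acceptance forces $\mathbf b$ to lie within $\sqrt M/4$ of a subspace spanned by $V$ and at most $s$ elements of $\mathcal D$. It suffices to consider $d^s$ such subspaces, each of dimension at most $M/6+s\le M/2$. By Lemma A.1, the acceptance probability is at most

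$$d^se^{-M/100}\le e^{-M/200}.$$

In both cases the test distinguishes the planted and null distributions, contradicting Assumption 2.3. ∎

*Proof of Theorem 4.4.* First take $\alpha=1/20$, and let $q$ be the largest power of two not exceeding $\sqrt{\kappa\log\kappa}$. Since $\kappa\ge64$, we have $8\le\sqrt\kappa\le q\le\kappa$. Thus

$$1+\frac{2\alpha^2q^2}{\log q}\le1+\frac{\kappa}{100}\le\kappa.$$

Case (a) of Proposition 4.3 gives

$$r>\frac{q}{256000\log q}\ge\frac1{512000}\sqrt{\frac{\kappa}{\log\kappa}}.\tag{C.3}$$

Now suppose $t$ is finite. Let $q\ge8$ be the least power of two with $q/\log q\ge8000t$, so that $q\le Ct\log2t$. Choose a rational $\alpha>0$ with

$$\frac{\kappa\log q}{8q^2}\le\alpha^2\le\frac{\kappa\log q}{4q^2}.$$

Then $1+2\alpha^2q^2/\log q\le1+\kappa/2\le\kappa$. Case (b) gives

$$r>\frac{\kappa}{5120q}\ge\frac{c\kappa}{t\log2t}.\tag{C.4}$$

Averaging (C.3) and (C.4) proves (4.2). ∎

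*Proof of Corollary 4.4.1.* Take an SLR instance $(\mathbf A,\mathbf y)$ on the design (4.1), with $\sigma=1$. Rescale $\mathbf A$ and $\bar{\mathbf x}$ by reciprocal factors so that $\rho_1^+=1$. If $\widetilde\kappa\le\kappa$, then $\boldsymbol\Sigma=\mathbf A^T\mathbf A$ meets the conditions of the corollary.

The matrix $\mathbf A$ has $n_1=M+d\le n/16$ rows. Draw $\mathbf G\in\mathbb R^{n\times n_1}$ with independent standard Gaussian entries. The rows of $\mathbf G\mathbf A$ are then independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors.

By [7], all singular values of $\mathbf G$ are within $\sqrt{n_1}+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. Taking $x=\sqrt n/4$, they lie in $[\sqrt n/2,3\sqrt n/2]$ with probability $1-o(1)$.

On this event, draw $\boldsymbol\xi\sim\mathcal N(\mathbf 0,4n\mathbf I-\mathbf G\mathbf G^T)$. Given $\mathbf G$, the vector $\mathbf G\mathbf y+\boldsymbol\xi$ equals $\mathbf G\mathbf A\bar{\mathbf x}$ plus $\mathcal N(\mathbf 0,4n\mathbf I)$ noise. Run the assumed estimator on these data. With probability at least $2/3-o(1)\ge3/5$, its output is $ts^*$-sparse and

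$$\frac n4\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2^2\le\|\mathbf G\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2^2\le4n\,rs^*\log d.$$

Proposition 4.3 and the proof of Theorem 4.4 now apply with $16r$ in place of $r$. ∎

### C.3 Proof of Theorem 4.5

Suppose that such an estimator exists. For large $N$, set

$$h=\lceil\log_2p\rceil,\qquad T=\lceil N^{(1+\beta)/2}\rceil,\qquad\Delta=2Th,\qquad M=4p(Np)^\Delta.$$

Then $\log M=O(N^{(1+\beta)/2}\log^2N)$. In particular $\Delta\le N$ and $\log M\le N$, and every fixed polynomial in $M$ is eventually smaller than $2^{N^{1/2+\beta}}$.

*The test.* Take $M$ samples $(\mathbf a_i,c_i^0)$ and draw a uniform $\mathbf b\in\{\pm1\}^M$. Put

$$c_i=c_i^0+\lfloor p/2\rfloor\,\mathbf 1\{b_i=-1\}\pmod p.$$

Let $V\subset\mathbb R^M$ be spanned by the vectors

$$\big(\mathbf 1\{c_i=c,\ (\mathbf a_i)_J=\mathbf a'\}\big)_{i\le M},$$

where $c\in\mathbb Z_p$, the set $J\subset[N]$ has size $\Delta$, and $\mathbf a'\in\mathbb Z_p^J$. Then $\dim V\le p(Np)^\Delta=M/4$.

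Let $\mathbf Q$ project onto $V^\perp$, and define

$$\mathbf A=\mathbf Q+M^{-2}(\mathbf I-\mathbf Q).$$

This design has $n=d=M$ and $\rho_d^+/\rho_d^-\le d^4$. Run the estimator with $\sigma=1$ on $\mathbf y=\alpha\mathbf Q\mathbf b+\mathbf g$, where $\alpha=1/20$ and $\mathbf g$ is standard Gaussian. Accept if

$$\operatorname{dist}(\mathbf b,\ \hat{\mathbf x}/\alpha+V)\le\sqrt M/4.$$

The test takes time polynomial in $M$.

*Null case.* The pairs $(\mathbf a_i,c_i)$ are uniform and independent of $\mathbf b$. Hence $V$ is independent of $\mathbf b$. By Lemma A.2, the test accepts with probability $o(1)$.

*Planted case.* Fix $\mathbf w$. With probability $1-o(1)$, all noise terms satisfy $|\zeta_i|\le p/8$, because each fails with probability $e^{-\Omega(N^2)}$. On this event,

$$b_i=\psi(c_i-\langle\mathbf a_i,\mathbf w\rangle),$$

where $\psi(x)=1$ if $x$ is within $p/4$ of a multiple of $p$, and $\psi(x)=-1$ otherwise.

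For $0\le l<h$, let $Z_l(\mathbf a)$ count the indices $j$ for which binary digit $l$ of $a_jw_j\bmod p$ equals one. Then

$$\langle\mathbf a,\mathbf w\rangle\equiv\sum_l2^lZ_l(\mathbf a)\pmod p.$$

For uniform $\mathbf a$, each $Z_l$ is a sum of $N$ independent bits. Let $I_l$ be the set of integers in $[0,N]$ within distance $T$ of $\mathbb EZ_l$. Then $|I_l|\le2T+1$, and Hoeffding's inequality gives

$$P\{Z_l(\mathbf a)\notin I_l\text{ for some }l\}\le2h\,e^{-2N^\beta}.\tag{C.5}$$

For $c\in\mathbb Z_p$, let $F_c$ be the tensor-product Lagrange interpolant of the function $\psi(c-\sum_l2^lZ_l)$ on the grid $\prod_lI_l$. Its total degree is at most $\Delta$. Put

$$f_i=F_{c_i}\big(Z_0(\mathbf a_i),\dots,Z_{h-1}(\mathbf a_i)\big).$$

Each $Z_l$ is a sum of functions of single coordinates of $\mathbf a$. Expanding $F_c$ therefore expresses $f_i$ as a sum of functions of $c_i$ and of at most $\Delta$ coordinates of $\mathbf a_i$. These functions do not depend on $i$, so $\mathbf f\in V$.

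A univariate Lagrange basis polynomial on $I_l$ is bounded by $N^{2T}$ on $[0,N]$. Hence

$$|f_i|\le(2T+1)^hN^\Delta\le(Np)^\Delta\le M/4.$$

Let $\mathbf e=\mathbf b-\mathbf f$, so that $\|\mathbf e\|_2\le M^{3/2}$ and $\mathbf Q\mathbf e=\mathbf Q\mathbf b$. We have $e_i=0$ whenever $Z_l(\mathbf a_i)\in I_l$ for all $l$. By (C.5) and Markov's inequality, with probability $1-o(1)$,

$$\|\mathbf e\|_0\le Me^{-N^\beta}\le s^*.$$

On this event, take $\bar{\mathbf x}=\alpha\mathbf e$. Then

$$\|\mathbf A\bar{\mathbf x}-\alpha\mathbf Q\mathbf b\|_2\le\alpha M^{-2}\|\mathbf e\|_2\le M^{-1/2}.$$

So the law of $\mathbf y$ is within $o(1)$ in total variation of the law of the valid response $\mathbf A\bar{\mathbf x}+\mathbf g$. With probability at least $2/3-o(1)$, the estimator therefore achieves $\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2\le\sqrt M/100$. Since $\mathbf Q\mathbf A=\mathbf Q$, this implies

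$$\operatorname{dist}(\mathbf b,\ \hat{\mathbf x}/\alpha+V)=\frac1\alpha\|\mathbf Q\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2\le\frac{\sqrt M}{5}.$$

The test accepts with probability at least $2/3-o(1)$ in the planted case and $o(1)$ in the null case. This contradicts Assumption 2.4. ∎
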